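# One Swap and One Target: A Short Proof That DPO's Log-Ratio Reward Is Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) trains a policy through the reward $\beta\log(\pi/\pi_{\rm ref})$. Won et al. (2025) justify this choice with a uniqueness theorem: when preferences encode the Differential Information between a reference and a target policy, only the log-ratio reward recovers the target. Their proof passes through distribution matching and several equivalences between KL divergences. We give a self-contained proof in two steps. First, swapping two summation indices shows that a likelihood ratio has mean one, which identifies the best reward for a dataset. Second, we test an arbitrary parameterization on the target defined by one of its own rewards, which forces the log-ratio form. The only inequality used is $\log t\le t-1$, and the parameterization is not assumed to be continuous or able to fit the data. We also make the theorem's quantifiers explicit: recovering all targets determines the whole parameterization, whereas a single dataset determines only its optimal reward.

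## 1 Introduction

Language models are commonly aligned by training on pairs of chosen and rejected responses. DPO (Rafailov et al., 2023) does so by inserting the log-ratio of two policies into the Bradley-Terry likelihood. The main theorem of Won et al. (2025, Theorem 3.2) explains why no other functional form serves the same purpose. It has two halves: the log-ratio reward recovers the target policy, and any parameterization that recovers targets is the log-ratio reward.

The first half has several proofs, reviewed in Appendix B. Most condition on an unordered pair of responses and rewrite the objective as an average of binary losses. The only treatment of the second half that we know is that of Won et al. It starts from a perfect fit to the preferences, which an arbitrary parameterization need not achieve.

In Section 3, we obtain both halves without rewriting the objective and without assuming a perfect fit. The complete proof occupies Appendices C.1 and C.2 and invokes no earlier result.

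In Section 4, we match our formulation to the original one, whose quantifiers are implicit. We cover both the reading across targets and the reading for the optimal reward of one dataset. We show by example that the remaining reading, in which one dataset determines the whole parameterization, is false.

## 2 Preliminaries

Let $\mathcal Y$ be a finite set of responses, as in Won et al., who place a uniform prior on it. Appendix C.4 treats countable sets. A *policy* is a strictly positive probability distribution on $\mathcal Y$, and a *reward* is any function $r:\mathcal Y\to\mathbb R$. We write $r\simeq r'$ when $r-r'$ is constant. A reference policy $\pi_{\rm ref}$ and a number $\beta>0$ are fixed throughout.

**Preference objective.** A dataset $\mathcal D$ draws $y_w\sim\pi_w$ and $y_\ell\sim\pi_\ell$ independently from two policies. With $\sigma(t)=1/(1+e^{-t})$, its objective is

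$$L_{\mathcal D}(r)=\mathbb E_{(y_w,y_\ell)\sim\mathcal D}\big[\log\sigma(r(y_w)-r(y_\ell))\big].$$

A *parameterization* is an arbitrary map $\pi\mapsto r_\pi$ from policies to rewards. It *recovers $\pi^*$ from $\mathcal D$* if $\pi^*=\arg\max_\pi L_{\mathcal D}(r_\pi)$, meaning that $\pi^*$ is the only maximizer.

**Log-ratio reward.** DPO uses $\rho_\pi=\beta\log(\pi/\pi_{\rm ref})$. Exponentiating gives the reparameterization of Rafailov et al.:

$$r\simeq\rho_\pi\iff\pi\propto\pi_{\rm ref}\,e^{r/\beta}.\tag{1}$$

Thus each reward $r$ satisfies $r\simeq\rho_\pi$ for exactly one policy $\pi$.

**Datasets that encode a target.** The Differential Information Distribution $q_{\pi/\pi'}$ is the ratio $\pi/\pi'$ normalized to sum to one. Won et al. assume the power law $q_{\pi_w/\pi_\ell}\propto q_{\pi^*/\pi_{\rm ref}}^{\,\beta}$. After absorbing the normalizing constants, this reads

$$\pi_w/\pi_\ell\;\propto\;e^{\rho_{\pi^*}}.\tag{2}$$

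When (2) holds, we say that $\mathcal D$ *encodes* $\pi^*$. Every policy $\pi^*$ is encoded by some dataset. Since $\sigma(t)/\sigma(-t)=e^t$, one can take $\pi_w\propto\pi_{\rm ref}\,\sigma(\rho_{\pi^*})$ and $\pi_\ell\propto\pi_{\rm ref}\,\sigma(-\rho_{\pi^*})$.

## 3 Uniqueness of the log-ratio reward

We first optimize over all rewards (Lemma 3.1) and then pass to parameterizations (Theorem 3.2).

### 3.1 The best reward for a dataset

**Lemma 3.1 (Best Reward).** *If $\mathcal D$ encodes $\pi^*$, then $L_{\mathcal D}(r)\le L_{\mathcal D}(\rho_{\pi^*})$ for every reward $r$, with equality if and only if $r\simeq\rho_{\pi^*}$.*

(Proof in Appendix C.1.) The statement is known. To prove it, we divide the probability that $r$ assigns to an observed preference by the probability that $\rho_{\pi^*}$ assigns to it. This ratio has mean one for every $r$, so its mean logarithm cannot be positive.

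### 3.2 From rewards to parameterizations

**Theorem 3.2 (Optimal Reward; Won et al., 2025).** *For any parameterization $\pi\mapsto r_\pi$, the following are equivalent.*

1. *For every policy $\pi$, there is a constant $C(\pi)$ such that*
$$r_\pi(y)=\beta\log\frac{\pi(y)}{\pi_{\rm ref}(y)}+C(\pi),\qquad\forall y\in\mathcal Y.$$
2. *Every policy $\pi^*$ is recovered from every dataset that encodes it.*
3. *Every policy $\pi^*$ is recovered from at least one dataset that encodes it.*

(Proof in Appendix C.2.) The idea for the converse is to choose the target after seeing the reward. Whatever $r_\pi$ may be, it is a best reward for data encoding some target. On such data, $\pi$ is a maximizer, so $\pi$ must be that target. **A perfect fit therefore comes from the choice of target and need not be assumed.**

The theorem also gives the power law on which Won et al. base their analysis of training dynamics.

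**Corollary 3.2.1 (Power Law at Stationary Points).** *Let $\mathcal D$ be any dataset, and let $\pi^*$ be a stationary point of $\pi\mapsto L_{\mathcal D}(\rho_\pi)$ on the set of all policies. Then $q_{\pi_w/\pi_\ell}\propto q_{\pi^*/\pi_{\rm ref}}^{\,\beta}$.*

(Proof in Appendix C.3.)

## 4 Scope of the uniqueness statement

Won et al. state their equivalence for a given dataset and interpret it as uniqueness of a functional form. Theorem 3.2 establishes that uniqueness. Its constant may depend on $\pi$, as it must, because $L_{\mathcal D}$ ignores additive constants.

There is also an equivalence for a single dataset. Suppose that $\mathcal D$ encodes $\pi^*$ and that $r$ maximizes $L_{\mathcal D}$ over all rewards. Lemma 3.1 and (1) give, for every policy $\pi$,

$$\pi=\pi^*\iff r=\beta\log\frac{\pi}{\pi_{\rm ref}}+C\ \text{ for some constant }C.$$

This is the perfect-fit case treated in the original proof. It cannot be strengthened to say that one dataset determines $r_\pi$ at every $\pi$.

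**Remark 1 (One target is not enough).** Let $\pi_{\rm ref}$ be non-uniform, let $\pi^*\propto\pi_{\rm ref}^2$, and take the reference-free parameterization $r_\pi=\frac\beta2\log\pi$. Since $\rho_{\pi^*}\simeq\beta\log\pi_{\rm ref}$, we have $r_\pi\simeq\rho_{\pi^*}$ exactly when $\pi=\pi^*$. By Lemma 3.1, this parameterization recovers $\pi^*$ from every dataset that encodes it. It is not of log-ratio form, because $r_{\pi_{\rm ref}}$ is non-constant while $\rho_{\pi_{\rm ref}}=0$.

**Remark 2 (The trivial target).** Won et al. exclude $\pi^*=\pi_{\rm ref}$, which under (2) is the same as excluding $\pi_w=\pi_\ell$. Theorem 3.2 remains true if this target is omitted from statements 2 and 3 (Appendix C.4).

## 5 Conclusion

The uniqueness of DPO's reward rests on two elementary facts. The ratio of a modeled preference probability to the true one has mean one, and every reward is optimal for some target. The first shows that the log-ratio recovers all targets. The second shows that nothing else does.

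## References

V. Dumoulin, D. D. Johnson, P. S. Castro, H. Larochelle, and Y. Dauphin. A density estimation perspective on learning from pairwise human preferences. *TMLR*, 2024. arXiv:2311.14115.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 102:359–378, 2007.

Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018. arXiv:1809.01812.

A. K. Menon and R. C. Williamson. Bayes-optimal scorers for bipartite ranking. *COLT*, PMLR 35:68–106, 2014.

Y. Pan, Z. Cai, G. Chen, H. Zhong, and C. Wang. What matters in data for DPO? arXiv:2508.18312, 2025.

B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

R. Pukdee, M.-F. Balcan, and P. Ravikumar. What does preference learning recover from pairwise comparison data? *ICML*, 2026. arXiv:2602.10286.

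R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023. arXiv:2305.18290.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *JASA*, 112:1311–1322, 2017.

A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

Y. Won, H. Lee, H. Hwang, and M. Seo. Differential Information Distribution: A Bayesian perspective on Direct Preference Optimization. arXiv:2505.23761, 2025.

## Appendix A Limitations

Like the original theorem, our results concern the population objective, optimized over all policies of full support. They do not address finite samples or stationary points in the weights of a restricted network. Our proof of Lemma 3.1 rests on the same principle as the divergence proofs, namely Gibbs' inequality. Its gain is the removal of their intermediate constructions. The larger change is in the converse.

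## Appendix B Related work

**The optimal pairwise reward.** Versions of Lemma 3.1 appear in bipartite ranking (Menon and Williamson, 2014; Uematsu and Lee, 2017), noise contrastive estimation (Ma and Collins, 2018, Theorem 4.1), and preference learning (Dumoulin et al., 2024; Pukdee et al., 2026).

The closest proofs are those in the last three papers. They separate the data into a distribution over comparisons and a conditional law for the winner. They then express the objective as an average cross-entropy or KL divergence and optimize each term. Identity (4) below replaces that decomposition. It needs no comparison distribution, entropy term, or separate treatment of identical responses.

Pan et al. (2025) find the optimal DPO policy through a functional derivative. A first-order calculation needs a further argument for global optimality and uniqueness. Here both come from one inequality and its equality case.

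**Uniqueness of the parameterization.** Won et al. (2025, Appendices G.1–G.3) first establish the KL decomposition. They convert it into a statement about Boltzmann distributions and then compare these with powers of Differential Information Distributions through three chains of equivalences. Our converse replaces the conversion and the three chains by a single choice of target.

**Borrowed ideas.** Equation (3) is the calculation behind Theorem 3.1 of Won et al., and it also appears in Ma and Collins and in Pukdee et al. Bounding the mean logarithm of a mean-one likelihood ratio is classical (Wald, 1949). The swap in (4) is a two-sample form of the symmetry argument that Poole et al. (2019) use for contrastive bounds. The converse is in the spirit of strictly proper scoring rules (Gneiting and Raftery, 2007), where each report is optimal for exactly one truth. We are not aware of its earlier use for this theorem.

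## Appendix C Proofs

### C.1 Proof for the best reward

**Lemma 3.1.** *If $\mathcal D$ encodes $\pi^*$, then $L_{\mathcal D}(r)\le L_{\mathcal D}(\rho_{\pi^*})$, with equality if and only if $r\simeq\rho_{\pi^*}$.*

*Proof.* Put $P(y,z)=\pi_w(y)\pi_\ell(z)$ and

$$s(y,z)=\sigma(r(y)-r(z))=\frac{e^{r(y)}}{e^{r(y)}+e^{r(z)}}.$$

Define $s^*$ in the same way from $\rho_{\pi^*}$. Substituting (2) gives

$$s^*(y,z)=\frac{P(y,z)}{P(y,z)+P(z,y)}.\tag{3}$$

Swapping $y$ and $z$ in the terms that contain $P(z,y)$, we obtain

$$\mathbb E_{\mathcal D}\Big[\frac{s}{s^*}\Big]=\sum_{y,z}\big(P(y,z)+P(z,y)\big)\,s(y,z)=\sum_{y,z}P(y,z)\underbrace{\big(s(y,z)+s(z,y)\big)}_{=1}=1.\tag{4}$$

Since $\log t\le t-1$, with equality only at $t=1$,

$$L_{\mathcal D}(r)-L_{\mathcal D}(\rho_{\pi^*})=\mathbb E_{\mathcal D}\Big[\log\frac{s}{s^*}\Big]\le\mathbb E_{\mathcal D}\Big[\frac{s}{s^*}\Big]-1=0.$$

Every pair has positive probability, so equality holds exactly when $s=s^*$ everywhere. As $\sigma$ is injective, this is equivalent to $r\simeq\rho_{\pi^*}$. ∎

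### C.2 Proof for uniqueness of the parameterization

*Proof of Theorem 3.2.*

**$1\Rightarrow2$.** Let $\mathcal D$ encode $\pi^*$. Since $r_\pi\simeq\rho_\pi$, Lemma 3.1 gives $L_{\mathcal D}(r_\pi)\le L_{\mathcal D}(\rho_{\pi^*})$, with equality exactly when $\rho_\pi\simeq\rho_{\pi^*}$. By (1), this happens exactly when $\pi=\pi^*$.

**$2\Rightarrow3$.** Every policy is encoded by some dataset (Section 2).

**$3\Rightarrow1$.** Fix $\pi$. By (1), there is a policy $\pi^*$ with $r_\pi\simeq\rho_{\pi^*}$. Let $\mathcal D$ be a dataset that statement 3 provides for this target. By Lemma 3.1, no reward scores higher than $r_\pi$ on $\mathcal D$, so $\pi$ maximizes $\pi'\mapsto L_{\mathcal D}(r_{\pi'})$. The only maximizer is $\pi^*$. Hence $\pi=\pi^*$ and $r_\pi\simeq\rho_\pi$. ∎

This completes the proof of the main theorem.

### C.3 Proof for the power law

*Proof of Corollary 3.2.1.* Write policies as $\pi_\theta\propto e^\theta$ with $\theta\in\mathbb R^{\mathcal Y}$. Then $\rho_{\pi_\theta}\simeq\beta(\theta-\log\pi_{\rm ref})$. Because $\log\sigma$ is concave, $L_{\mathcal D}(\rho_{\pi_\theta})$ is concave in $\theta$. By the chain rule, its gradient vanishes at $\theta=\log\pi^*$, so $\pi^*$ is a global maximizer.

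The dataset encodes the policy $\pi^\circ\propto\pi_{\rm ref}(\pi_w/\pi_\ell)^{1/\beta}$, which is the only maximizer by Theorem 3.2. Thus $\pi^*=\pi^\circ$, and (2) holds. ∎

### C.4 Proofs for the two variants

**Omitting the trivial target.** The implications $1\Rightarrow2\Rightarrow3$ are unchanged. Assume statement 3 only for $\pi^*\ne\pi_{\rm ref}$. If $r_\pi$ is non-constant, the target chosen in Appendix C.2 differs from $\pi_{\rm ref}$, so we still obtain $r_\pi\simeq\rho_\pi$.

Since $\rho_{\pi_{\rm ref}}=0$, it follows that $r_{\pi_{\rm ref}}$ must be constant, which is statement 1 at $\pi_{\rm ref}$. No other policy can have a constant reward, because it would tie with $\pi_{\rm ref}$ on every dataset and never be recovered. Statement 1 therefore holds for all policies. ∎

**Countable response sets.** All terms in (4) are nonnegative, so the swap remains valid. Taking $r=0$ there gives $\mathbb E_{\mathcal D}[1/s^*]=2$. Since $0\le-\log s^*\le1/s^*$, the value $L_{\mathcal D}(\rho_{\pi^*})$ is finite. Lemma 3.1 and the implications $1\Rightarrow2\Rightarrow3$ then hold as written, with $L_{\mathcal D}(r)=-\infty$ allowed.

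The proof of $3\Rightarrow1$ also holds as written, provided that $\sum_y\pi_{\rm ref}(y)e^{r_\pi(y)/\beta}<\infty$ for each $\pi$, so that (1) defines a policy. The log-ratio reward satisfies this condition. So does every reward whose Boltzmann distribution $\propto e^{r_\pi}$ exists, as the proof of Won et al. requires, because such a reward is bounded above. ∎
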